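# A SHORT PROOF OF THE INFORMATION CONSISTENCY OF STOCHASTIC KRIGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives an elementary proof of the information consistency theorem of Zhang and Chen (2021) for stochastic kriging (SK). The proof rests on two facts: $e^R\ge 1+R$, and odd functions integrate to zero. It treats polynomial and exponential eigendecay together and allows a slightly larger simulation budget. Estimated hyper-parameters are covered under the stability property that the original proof uses. We show by counterexamples that this property does not follow from the hypotheses listed there, and that the theorem is false if it is simply omitted.

## 1 INTRODUCTION

When a stochastic simulation is too costly to run at every input of interest, its mean response is commonly approximated by a metamodel. Stochastic kriging (Ankenman et al. 2010) builds one from a Gaussian process (GP) prior while allowing the output variance to depend on the input. Zhang and Chen (2021, Theorem 5) gave conditions on the covariance function and the simulation budget under which SK is *information consistent*, meaning that its excess log loss per design point tends to zero.

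The standard approach to such results has two stages. The first reduces the excess loss to a log-determinant. Kakade and Ng (2004), Kakade et al. (2005), and Seeger et al. (2008) developed this reduction by comparing the prior with an auxiliary Gaussian measure. For normal errors one can instead evaluate a multivariate Gaussian integral, as in Zhdanov and Vovk (2009).

The second stage bounds the determinant. Seeger et al. (2008) bounded its expected logarithm under random designs by a sum over the Mercer eigenvalues. Vakili et al. (2021), whom Zhang and Chen follow, handled arbitrary designs by splitting off a finite-rank part of the kernel and tuning its rank. Janz et al. (2026) obtained sharp rates under more general conditions by integrating a bound on the effective dimension. The shortest route we know from earlier work combines the exact Gaussian integral with Hadamard's determinant inequality, as Zhdanov and Vovk (2009, Theorem 2) do for finitely many features.

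In this paper, we replace the two stages by one step. After the marginal likelihood is centered at the true mean response, every troublesome term in its exponent is odd in some variable, and all of these terms can be discarded together. This step needs no determinant, matrix inverse, auxiliary measure, or representer theorem.

The symmetry idea is classical. It appears in the Gaussian-integral proof of Hadamard's inequality (Beckenbach and Bellman 1961, Chapter 2) and in lower bounds for shifted Gaussian balls (van der Vaart and van Zanten 2008). The resulting regret bound also follows from the earlier work above. Our contributions are the direct derivation and a correct treatment of estimated hyper-parameters.

Section 2 sets out the SK model. Section 3 contains the proofs and the counterexamples, and Section 4 concludes.

## 2 A BRIEF REVIEW OF STOCHASTIC KRIGING

An experiment runs $n_i$ independent replications at each design point $\mathbf x_i\in\mathscr X$, $i=1,\dots,k$. The design is chosen before the runs and may be random. The budget $B_k=\sum_i n_i$ is nonrandom. Given the design, the average outputs are

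$$
\bar{\mathscr Y}_i=f_0(\mathbf x_i)+\bar\varepsilon_i,\qquad \bar\varepsilon_i\sim\mathscr N(0,1/t_i)\ \text{independently},\qquad t_i=n_i/\mathsf V(\mathbf x_i),
$$

where $f_0$ is the true mean response. As in Zhang and Chen (2021), the variance function is known and $\underline{\mathsf V}=\inf_{\mathbf x}\mathsf V(\mathbf x)>0$. Hence $\sum_i t_i\le B_k/\underline{\mathsf V}$. Write $p(\mathbf y|f)$ for the joint density of the average outputs when the mean response is $f$, and put $p_0(\mathbf y)=p(\mathbf y|f_0)$.

SK places the prior $\mathrm{GP}(0,K)$ on $f$, where $K=K(\cdot,\cdot;\boldsymbol\theta)$ and $\boldsymbol\theta\in\Theta$ is a hyper-parameter. Averaging $p(\mathbf y|f)$ over this prior gives the marginal likelihood $p_K(\mathbf y)$. It is the density of $\mathscr N(\mathbf 0,\mathbf S+\boldsymbol\Sigma)$, where $\mathbf S=\mathrm{diag}(1/t_i)$ and $\boldsymbol\Sigma=(K(\mathbf x_i,\mathbf x_j))_{i,j\le k}$.

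Substituting an estimate $\widehat{\boldsymbol\theta}$ for $\boldsymbol\theta$ turns $\boldsymbol\Sigma$ into $\widehat{\boldsymbol\Sigma}$ and $p_K$ into $p_{gp}$. The usual empirical Bayes estimate maximizes the marginal likelihood over $\Theta$. If $\boldsymbol\theta$ is known, then $p_{gp}=p_K$.

## 3 MAIN RESULTS

Let $D[p_0,q]=\int p_0\log(p_0/q)\,\mathrm d\mathbf y$, which is nonnegative whenever $q$ is a probability density. SK is *information consistent* if

$$
k^{-1}\,\mathrm E\,D[p_0,p_{gp}]\to0\qquad\text{as }k\to\infty,
$$

where the expectation is over the design.

**Lemma 1** Suppose that $K(\mathbf x,\mathbf x')=\sum_{m}\psi_m(\mathbf x)\psi_m(\mathbf x')$ pointwise and that $f=\sum_m a_m\psi_m$ with $\|\mathbf a\|^2=\sum_m a_m^2<\infty$. Put $w_m=\sum_i t_i\psi_m(\mathbf x_i)^2$. Then, for every $\mathbf y\in\mathbb R^k$,

$$
\log\frac{p(\mathbf y|f)}{p_K(\mathbf y)}\le\frac12\|\mathbf a\|^2+\frac12\sum_m\log(1+w_m).\tag{1}
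$$

*Proof.* Suppose first that the sums have $N<\infty$ terms. The prior is then the law of $\sum_m\xi_m\psi_m$ with independent standard normal $\xi_m$. Substituting $\boldsymbol\xi=\mathbf a+\mathbf u$ and expanding the squares gives

$$
\begin{aligned}
p_K(\mathbf y)&=\int_{\mathbb R^N}p\Big(\mathbf y\,\Big|\,f+\sum_m u_m\psi_m\Big)\,e^{-\|\mathbf a+\mathbf u\|^2/2}\,\frac{\mathrm d\mathbf u}{(2\pi)^{N/2}}\\
&=p(\mathbf y|f)\,e^{-\|\mathbf a\|^2/2}\int_{\mathbb R^N}e^{R(\mathbf u)}\prod_m e^{-(1+w_m)u_m^2/2}\,\frac{\mathrm d\mathbf u}{(2\pi)^{N/2}},
\end{aligned}
$$

where $R(\mathbf u)$ is a linear combination of the monomials $u_m$ and $u_lu_m$ with $l\ne m$. Now use $e^R\ge1+R$. Each monomial is odd in some coordinate, while the product is even in every coordinate, so $R$ contributes zero. The last integral is therefore at least $\prod_m(1+w_m)^{-1/2}$, which is (1).

For infinite sums, apply this to the first $N$ terms of $K$ and $f$, and let $N\to\infty$. Both normal densities converge because their means and covariance matrices do. □

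To bound the sum in (1), we use the following conditions.

**Assumption 1** The kernel $K$ has an expansion as in Lemma 1 with $\sup_{\mathbf x}\psi_m(\mathbf x)^2\le Cm^{-\beta}$ for all $m\ge1$, where $C>0$ and $\beta>1$. The function $f_0$ lies in the reproducing kernel Hilbert space (RKHS) of $K$.

**Assumption 2** The budget satisfies $B_k=o(k^\beta)$.

The RKHS of such a kernel consists of the functions $f=\sum_m a_m\psi_m$ with $\|\mathbf a\|<\infty$, and $\|f\|_K$ is the smallest possible value of $\|\mathbf a\|$ (Steinwart and Christmann 2008, Theorem 4.21).

Both assumptions follow from those of Zhang and Chen (2021). They take $f_0$ in the RKHS of a Mercer kernel $\sum_m\lambda_m\phi_m(\mathbf x)\phi_m(\mathbf x')$ with uniformly bounded $\phi_m$, and $B_k=O(k^b)$. Put $\psi_m=\sqrt{\lambda_m}\,\phi_m$.

- In their polynomial case, $\lambda_m=O(m^{-\beta_p})$ with $\beta_p>\max(1,b)$, and we take $\beta=\beta_p$.
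- In their exponential case, $\lambda_m$ decays faster than every power of $m$, and any $\beta>\max(1,b)$ will do.

**Theorem 1** Let Assumptions 1 and 2 hold, and let $\boldsymbol\theta$ be known or estimated by maximizing the marginal likelihood. Then, for every design and every $\mathbf y$,

$$
\log\frac{p_0(\mathbf y)}{p_{gp}(\mathbf y)}\le\frac12\|f_0\|_K^2+\rho_k,\qquad
\rho_k:=\frac12\Big(\frac{CB_k}{\underline{\mathsf V}}\Big)^{1/\beta}\int_0^\infty\log(1+s^{-\beta})\,\mathrm ds=o(k).\tag{2}
$$

Consequently $\limsup_k k^{-1}\mathrm E\,D[p_0,p_{gp}]\le0$, and SK with known $\boldsymbol\theta$ is information consistent.

*Proof.* We have $w_m\le (CB_k/\underline{\mathsf V})\,m^{-\beta}$. Comparing a decreasing series with its integral and rescaling $s$,

$$
\frac12\sum_{m\ge1}\log(1+w_m)\le\frac12\int_0^\infty\log\Big(1+\frac{CB_k}{\underline{\mathsf V}}\,s^{-\beta}\Big)\mathrm ds=\rho_k.
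$$

The integral is finite because $\beta>1$, so $\rho_k=o(k)$ by Assumption 2. In both cases $p_{gp}\ge p_K$, so Lemma 1 gives (2). Now take expectations and divide by $k$. For known $\boldsymbol\theta$ we also have $D[p_0,p_{gp}]\ge0$. □

This completes the proof for known hyper-parameters. For the empirical Bayes estimate, it gives the upper bound with which Zhang and Chen conclude their proof, without their continuity and convergence hypotheses.

Two points remain. An estimator need not maximize the likelihood. Also, $p_{gp}$ need not integrate to one when $\widehat{\boldsymbol\theta}$ depends on $\mathbf y$, so $D[p_0,p_{gp}]$ needs a lower bound.

Zhang and Chen assume that the kernel is bounded and continuous in $\boldsymbol\theta$ and that $\widehat{\boldsymbol\theta}\to\boldsymbol\theta$ almost surely. The proof of their Lemma 1 infers from this that $\widehat{\boldsymbol\Sigma}^{-1}\boldsymbol\Sigma-\mathbf I\to0$, and their Theorem 5 integrates the resulting bound over the data. Condition (i) below is weaker than this stability property, read in operator norm and uniformly in the data. Indeed, that property puts all eigenvalues of $\widehat{\boldsymbol\Sigma}^{-1}\boldsymbol\Sigma$ near one, so it gives (i) with $c=2$. We write $\preceq$ for the positive semidefinite order.

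**Theorem 2** Under Assumptions 1 and 2, SK with estimated hyper-parameters is information consistent in each of the following cases.

(i) There is a constant $c\ge1$ such that, for every sufficiently large $k$, $c^{-1}\boldsymbol\Sigma\preceq\widehat{\boldsymbol\Sigma}\preceq c\boldsymbol\Sigma$ almost surely.

(ii) The estimate maximizes the marginal likelihood over a bounded set $\Theta\subset\mathbb R^r$, and the kernel is $L$-Lipschitz in the hyper-parameter, uniformly in $\mathbf x,\mathbf x'$.

*Proof.* Let $g_{\mathbf A}$ denote the density of $\mathscr N(\mathbf 0,\mathbf A)$, and let $|\mathbf A|$ be the determinant. Comparing exponents shows that

$$
g_{\mathbf A}\le(|\mathbf A'|/|\mathbf A|)^{1/2}\,g_{\mathbf A'}\qquad\text{whenever }0\prec\mathbf A\preceq\mathbf A'.\tag{3}
$$

(i) Bound (2) for the known kernel $cK$, with zero mean response and $\mathbf y=\mathbf 0$, gives $(|\mathbf S+c\boldsymbol\Sigma|/|\mathbf S|)^{1/2}\le e^{c\rho_k}$. Since $\mathbf S\preceq\mathbf S+c^{-1}\boldsymbol\Sigma\preceq\mathbf S+\widehat{\boldsymbol\Sigma}\preceq\mathbf S+c\boldsymbol\Sigma$, inequality (3) yields

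$$
e^{-c\rho_k}\,p_{K/c}\le p_{gp}\le e^{c\rho_k}\,p_{cK}.
$$

Using $D[p_0,p_{cK}]\ge0$ and (2) for the known kernel $K/c$, we obtain

$$
-c\rho_k\le D[p_0,p_{gp}]\le\frac c2\|f_0\|_K^2+(1+c)\rho_k.
$$

Both bounds are nonrandom and $o(k)$.

(ii) By Theorem 1, only a lower bound is needed. We use a covering argument of the kind standard in log-loss prediction (Cesa-Bianchi and Lugosi 2006, Chapter 9). Let $\mathbf A,\mathbf A'$ be the values of $\mathbf S+\boldsymbol\Sigma$ at two hyper-parameters within distance $\delta=\underline{\mathsf V}/(LkB_k)$. By the Cauchy–Schwarz inequality,

$$
|\mathbf v^\top(\mathbf A-\mathbf A')\mathbf v|\le L\delta\Big(\sum_i|v_i|\Big)^2\le L\delta\Big(\sum_it_i\Big)\mathbf v^\top\mathbf S\mathbf v\le k^{-1}\mathbf v^\top\mathbf S\mathbf v.
$$

With $\kappa=1+1/k$, it follows that $\mathbf A\preceq\kappa\mathbf A'\preceq\kappa^2\mathbf A$. By (3), $g_{\mathbf A}\le\kappa^kg_{\kappa\mathbf A'}\le e\,g_{\kappa\mathbf A'}$.

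The set $\Theta$ has a $\delta$-net of $J=O((kB_k)^r)$ points. Thus $p_{gp}$ is at most $eJ$ times the average of $J$ fixed probability densities, and $D[p_0,p_{gp}]\ge-1-\log J=-O(\log k)$. □

The next two examples show that Theorem 5 of Zhang and Chen (2021) is false if its listed hypotheses on the estimator are the only ones imposed. The first violates the upper bound and the second the lower bound. Neither is used in the proofs above. In both, $\mathscr X=[0,1]$, $\mathsf V\equiv1$, $\Theta=\{0,1,\frac12,\frac13,\dots\}$, and $\theta=0$.

**Example 1 (a general convergent estimator)** Let $\phi_0=1$ and $\phi_m(x)=\sqrt2\cos(m\pi x)$ for $m\ge1$. Set

$$
K(x,x';0)=\sum_{m\ge0}4^{-m}\phi_m(x)\phi_m(x'),\qquad f_0=\sum_{m\ge0}4^{-m}\phi_m.
$$

Obtain $K(\cdot,\cdot;1/j)$ by changing the single eigenvalue $4^{-j}$ to $64^{-j}$. This family is bounded and continuous in $\theta$. All its members have uniformly bounded eigenfunctions, exponential eigendecay, and the same RKHS, which contains $f_0$.

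Take $x_i=(i-\frac12)/k$, $n_i=k^5$, and $\widehat\theta=1/j$ with $j=\lceil\log_2k\rceil$. Then $B_k=k^6$ and $\widehat\theta\to0$, and $p_{gp}$ is a probability density.

The functions $\phi_0,\dots,\phi_{k-1}$ are orthonormal for the uniform distribution on the design. Hence the normal statistic $U=k^{-1}\sum_i\phi_j(x_i)\bar{\mathscr Y}_i$ has mean $\mu=4^{-j}+O(4^{-k})$ under $p_0$, where $4^{-j}\ge1/(4k^2)$. Under $p_{gp}$ it has mean zero and variance

$$
\sigma^2=k^{-6}+64^{-j}+O(4^{-k})=O(k^{-6}).
$$

Passing to a statistic cannot increase the divergence, so $D[p_0,p_{gp}]\ge\mu^2/(2\sigma^2)$. For large $k$ this is at least a positive multiple of $k^2$. Thus $k^{-1}D[p_0,p_{gp}]\to\infty$.

**Example 2 (the empirical Bayes estimator)** Keep $K=K(\cdot,\cdot;0)$ and $f_0$ from Example 1, and take $x_i=1/i$ and $n_i=1$. List all finite sign vectors in order of length. If the $j$th is $(s_1,\dots,s_\ell)$, choose a continuous $h_j$ with $|h_j|\le\ell^{-1/4}$ and $h_j(x_i)=\ell^{-1/4}s_i$ for $i\le\ell$. Put

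$$
K(x,x';1/j)=K(x,x')+h_j(x)h_j(x').
$$

This family is bounded and continuous on the compact set $\Theta$, so the marginal likelihood has a maximizer $\widehat\theta$.

Let $j$ index the signs of $\bar\varepsilon_1,\dots,\bar\varepsilon_k$. Apply Lemma 1 to $K(\cdot,\cdot;1/j)$ and $f=f_0+k^{1/4}h_j$. The extra feature adds only $\frac12\sqrt k+\frac12\log(1+\sqrt k)$ to the right side of (1). Therefore, at the observed outputs,

$$
\log\frac{p_{gp}}{p_0}\ge\sum_{i=1}^k\Big(|\bar\varepsilon_i|-\frac12\Big)-o(k),\tag{4}
$$

with a nonrandom remainder. Since $\mathrm E|\bar\varepsilon_i|=\sqrt{2/\pi}>\frac12$, we get $\limsup_k k^{-1}D[p_0,p_{gp}]<0$.

Nevertheless, $\widehat\theta\to0$ almost surely. The likelihood ratio of any fixed hyper-parameter against $p_0$ has mean one, so by Markov's inequality and the Borel–Cantelli lemma it is eventually at most $k^2$. The maximal ratio grows exponentially, by (4) and the strong law of large numbers. Hence $\widehat\theta$ takes each value $1/j$ only finitely often.

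**Remark 1** Assumption 2 admits budgets such as $k^\beta/\log k$, which the original condition $b<\beta_p$ excludes. It cannot be relaxed to $B_k=O(k^\beta)$. To see this, use the basis and design points of Example 1 with known eigenvalues $(m+1)^{-\beta}$, $f_0=0$, and $n_i=\lceil k^{\beta-1}\rceil$. Then $\boldsymbol\Sigma\succeq k^{1-\beta}\mathbf I\succeq\mathbf S$, so every eigenvalue $\gamma_i$ of $\mathbf S^{-1}\boldsymbol\Sigma$ is at least one, and

$$
D[p_0,p_K]=\frac12\sum_{i=1}^k\Big(\log(1+\gamma_i)-\frac{\gamma_i}{1+\gamma_i}\Big)\ge\frac k2\Big(\log2-\frac12\Big).
$$

## 4 CONCLUSIONS

We derived the information consistency of SK from one symmetry argument and one comparison of a series with an integral. The proof holds for every design, covers both eigendecay regimes at once, and yields the sharp budget condition $B_k=o(k^\beta)$.

For estimated hyper-parameters, continuity of the kernel and convergence of the estimator are not sufficient. Consistency holds under a weaker form of the stability property used in the original proof, and for empirical Bayes estimation in bounded Lipschitz families. As in the original work, the simulation variances are taken as known; the case of estimated variances is not treated here.
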